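\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\dis}{\mathsf{dis}}
\newcommand{\wm}{w_{\max}}
\newcommand{\FKSS}{\textsc{FKSS}}

\title{Approximation Thresholds for Fair $k$-Set Selection\\ on Minor-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fair $k$-set selection, introduced by Li, Xu and Zhang, one picks $k$ sets from a set system so that the most frequently covered element is covered as few times as possible. The known approximation ratios are logarithmic. We ask what becomes possible when the incidence graph of the set system excludes $K_t$ as a minor.

For unit weights, we show that the best additive error achievable in polynomial time is $(1\pm o(1))\,t$ as $t\to\infty$, unless $\mathsf{P}=\mathsf{NP}$. For every sufficiently large fixed $t$, an error of $t-O(\sqrt t)$ is $\mathsf{NP}$-hard to achieve. LP rounding, combined with the recent algorithm for the Koml\'os problem, achieves $t+O(t^{2/3}\sqrt{\log t})$.

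The best ratio does not grow with $t$. For every fixed $t$ we give a $2$-approximation for polynomially bounded integer weights, and a $(2+\epsilon)$-approximation for arbitrary weights. For $t\ge5$ no ratio below $2$ is possible unless $\mathsf{P}=\mathsf{NP}$. With unit weights and an optimum bounded by a constant, the same algorithm is within one of optimal.
\end{abstract}

\section{Introduction}

An instance of fair $k$-set selection (\FKSS) is a bipartite graph $G=(L\cup R,E)$ and a demand $k$. The vertices of $L$ are \emph{agents} and the vertices of $R$ are \emph{sets}. One must select $k$ sets. The \emph{disagreement} of an agent is the number, or total weight, of its selected neighbors, and the largest disagreement is to be minimized. Li, Xu and Zhang~\cite{LXZ} introduced the problem and gave approximation ratios $O(\log n/\log\log n)$ and $O(\log\Delta)$ for graphs with $n$ vertices and maximum degree $\Delta$.

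Two of their applications, placing unwanted facilities and assigning housing, take place on a map. Their $\mathsf{NP}$-hardness proof also produces planar graphs, and it only separates optimum $1$ from optimum $2$. Their logarithmic integrality gap, in contrast, uses a graph with huge complete minors. This suggests a question that seems not to have been asked.

\begin{quote}
\emph{How close to the optimum can one get in polynomial time when $G$ has no $K_t$ minor?}
\end{quote}

Baker's technique~\cite{Baker} does not answer this directly. It gives up a small fraction of the solution, whereas the demand $k$ must be met in full. One may still hope that one extra unit of disagreement always buys back the missing sets. We show that this is true when the optimum is bounded, and that in general almost $t$ extra units are needed.

\subsection{Our Contributions}

Let $\opt$ be the optimal maximum disagreement and $\wm$ the largest weight.

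\paragraph{Main Result 1 (Theorem~\ref{thm:hard}).}
There is a constant $C$ such that, for every sufficiently large fixed $t$, it is $\mathsf{NP}$-hard to find a solution of value at most $\opt+t-C\sqrt t$ on unit-weight $K_t$-minor-free instances.

\medskip
This is the main technical result. The previous lower bound on these graphs only excluded additive error $0$. Our reduction writes each decision of an arbitrary independent set instance as a very large number. Such numbers can cross each other in the plane and are hardly affected by small errors. They feed tree-shaped tests, in which each further unit of treewidth forces almost one further unit of disagreement.

\paragraph{Main Result 2 (Theorems~\ref{thm:additive}, \ref{thm:planar}).}
On $K_t$-minor-free instances, a solution of value at most $\opt+(t+O(t^{2/3}\sqrt{\log t}))\,\wm$ can be found in polynomial time. On unit-weight planar instances, $\opt+2$ is achievable.

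\medskip
So for unit weights the additive threshold is $(1\pm o(1))\,t$, unless $\mathsf{P}=\mathsf{NP}$. The standard argument from degeneracy and the Beck--Fiala theorem~\cite{BF,GJOSV} gives error $O(t\sqrt{\log t})$. We get the leading constant by combining an extremal bound of Norin and Postle~\cite{NP} with the Koml\'os algorithm of Guo, Fang and Lu~\cite{GFL}. The model of computation for the latter is discussed after Fact~\ref{fact:komlos}.

\paragraph{Main Result 3 (Theorem~\ref{thm:ratio}, Corollary~\ref{cor:weights}).}
For every fixed $t$, there is a deterministic $2$-approximation on $K_t$-minor-free instances with polynomially bounded integer weights, and a $(2+\epsilon)$-approximation for arbitrary weights. With unit weights and $\opt$ bounded by a constant, the algorithm achieves $\opt+1$.

\medskip
By the planar reduction in~\cite{LXZ}, neither the ratio $2$ nor the error $1$ can be improved for any $t\ge5$, unless $\mathsf{P}=\mathsf{NP}$. The result also explains why the instances in Main Result~1 must have a large optimum.

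\subsection{Other Related Works}

Baker's technique extends to minor-free graphs through partitions into pieces of bounded treewidth~\cite{DeVos,DHK}; see also~\cite{Dvorak,DL}. Local search gives approximation schemes in geometric and sparse settings~\cite{CH,MR,HQ}. Packing with capacities has been studied for geometric objects~\cite{EHR} and for edges of minor-free graphs~\cite{AF}. These works approximate the number or profit of the selected objects, which \FKSS{} does not permit. Algorithms that relax the capacities instead include partial resampling for column-sparse programs~\cite{HS} and bicriteria algorithms for demand matching~\cite{PG}. They need the sets to be small. Our bounds allow arbitrary degrees on both sides.

\subsection{Roadmap}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:hard} proves the hardness result, and Section~\ref{sec:additive} gives the matching rounding algorithm. Section~\ref{sec:ratio} gives the $2$-approximation. Section~\ref{sec:ext} treats arbitrary weights and planar graphs.

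\section{Preliminaries}
\label{sec:prelim}

Each $v\in R$ has a rational weight $w_v\ge0$ and at least one neighbor. Different sets may have the same neighbors. Let $m:=|R|$. For $S\subseteq R$ and $u\in L$, let $\dis_u(S):=\sum_{v\in N(u)\cap S}w_v$. A \emph{solution} is a family $S$ with $|S|\ge k$, and its \emph{value} is $\max_u\dis_u(S)$. A family of any size is \emph{$T$-bounded} if $\dis_u(S)\le T$ for all $u$.

We use three standard properties of minors. Gluing two graphs along a clique creates no larger complete minor. Adding one vertex raises the order of the largest complete minor by at most one. Finally, $K_t$-minor-free graphs are $d$-degenerate for some $d=O(t\sqrt{\log t})$~\cite{Kostochka,Thomason}.

The \emph{trace} of an agent $u$ on $R'\subseteq R$ is $N(u)\cap R'$. The next lemma is known (see~\cite{Gaj}), and we include its short proof.

\begin{lemma}
\label{lem:traces}
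There is an integer $\kappa=\kappa(t)\ge1$ such that, if $G$ is $K_t$-minor-free and $R'\subseteq R$, then the distinct traces on $R'$ have total size at most $\kappa|R'|$.
\end{lemma}

\begin{proof}
Keep one agent for each nonempty trace, and build a graph $J$ on $R'$ by scanning these agents. If the current trace contains two non-adjacent vertices of $J$, join one such pair. Then $J$ is a minor of $G$, so it is $d$-degenerate. It therefore has at most $d|R'|$ edges and at most $2^d|R'|$ nonempty cliques. Every kept agent either created an edge or has a clique as its trace, so there are $a\le(d+2^d)|R'|$ kept agents. They have at most $d(a+|R'|)$ edges to $R'$.
\end{proof}

\section{Computation Complexity}
\label{sec:hard}

All weights in this section are $1$.

\begin{theorem}
\label{thm:hard}
There is a constant $C$ such that the following holds for every sufficiently large fixed $t$. Given a $K_t$-minor-free instance of \FKSS{} and an integer $T$, it is $\mathsf{NP}$-hard to distinguish $\opt\le T$ from $\opt>T+t-C\sqrt t$.
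\end{theorem}

\paragraph{Main Obstacles and Our Ideas.}
The first obstacle is to create an error close to $t$ without a $K_t$ minor. We use a tree of height almost $t$ whose edges are labeled by sets, with one agent for each root-to-leaf path. If every inner node has a selected label on an edge to a child, then some path is selected entirely. This hypergraph of siblings and paths is the one used by Pach, Tardos and T\'oth~\cite{PTT}.

The second obstacle is to force any set to be selected. The only lower bound in \FKSS{} is the global demand. The slack at the many deep agents lets an algorithm pick more sets there, and then skip the top of the tree. We prevent this with agents that limit the total selection in deep levels. One such agent per level would double the excluded minor, so we arrange them in two tiers at a cost of $O(\sqrt t)$.

The third obstacle is to connect the trees to an arbitrary graph. We route numbers in the plane, using the additive form of the classical exclusive-or crossover~\cite{McColl}, and attach all trees along a single face.

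\subsection{Two Preparatory Reductions}

Fix an integer $s\ge3$, and put $h:=s^2$ and $c:=h-s-1$. The parameter $s$ will be about $\sqrt t$.

\begin{lemma}
\label{lem:source}
Given a graph $H$ on $N$ vertices and an integer $p\le N$, it is $\mathsf{NP}$-hard to distinguish the following cases. \textup{(Yes)} $H$ has an independent set of size $p$. \textup{(No)} Every $p$ vertices of $H$ contain an $s$-clique.
\end{lemma}

\begin{proof}
For every $\epsilon>0$ it is $\mathsf{NP}$-hard to distinguish independence number at least $N^{1-\epsilon}$ from independence number at most $N^{\epsilon}$~\cite{Hastad,Zuckerman}. Take $\epsilon=1/(2s)$ and $p=\lceil N^{1-\epsilon}\rceil$. In the second case, Ramsey's theorem gives an $s$-clique among any $(N^\epsilon+1)^{s-1}$ or more vertices. This number is at most $p$ for large $N$.
\end{proof}

Next we allow each agent $u$ its own integer \emph{capacity} $b_u\ge0$.

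\begin{lemma}
\label{lem:pad}
Given capacities and a demand $k_0$, let $T:=\max_u b_u$. Attach $T-b_u$ new sets of degree one to each agent $u$, and let $k:=k_0+\sum_u(T-b_u)$. For every integer $e\ge0$, the new instance has $\opt\le T+e$ if and only if some family $S$ of at least $k_0$ original sets has $\dis_u(S)\le b_u+e$ for all $u$.
\end{lemma}

\begin{proof}
Given $S$, add all the new sets. Conversely, take a solution of value at most $T+e$ that omits a new set at $u$. If $u$ has a selected original neighbor, exchange it for the new set. Otherwise simply add the new set. The result is still a solution of value at most $T+e$. Repeat until all new sets are selected, and then remove them.
\end{proof}

\subsection{The Construction}

\paragraph{Variables and Inequalities.}
A \emph{variable} $x$ with \emph{range} $U_x$ consists of two bundles $B_x^+$ and $B_x^-$, each of $U_x$ sets. An integer value $x\in[0,U_x]$ is encoded by selecting $x$ sets of $B_x^+$ and $U_x-x$ sets of $B_x^-$. The demand is $k_0:=\sum_xU_x$.

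A \emph{cap} on a collection of variables is an agent adjacent to all their bundles, whose capacity is the sum of their ranges. Every variable has a cap of its own, called its \emph{private cap}.

An inequality $\sum_{x\in I}x-\sum_{x\in J}x\le b$ is represented by a \emph{constraint agent}. It is adjacent to $B^+_x$ for $x\in I$ and to $B_x^-$ for $x\in J$, and its capacity is $b+\sum_{x\in J}U_x$. We create variables by three operations.
\begin{itemize}
\item \emph{Copying} $x$ creates $x'$ with the same range, subject to $x\le x'$.
\item \emph{Doubling} $x$ of range $U$ creates $x'$ of range $U$ and the output $x''$ of range $2U$, subject to $x\le x'$ and $x+x'\le x''$.
\item \emph{Crossing} $a$ and $b$ of range $U$ creates $z$ of range $2U$ and the respective outputs $a'$ and $b'$ of range $U$, subject to
\[
a+b\le z,\qquad z\le a'+b,\qquad z\le a+b'.
\]
\end{itemize}
The incidence graph of a crossing has a planar drawing with $a$ at the top left, $b$ at the bottom left, $b'$ at the top right and $a'$ at the bottom right. Place $z$ in the center, the first inequality to its left, the second below it and the third above it.

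The ranges are built from the numbers $K_i:=K^{10^i}$ for $1\le i\le h$, where $K$ is a power of two fixed below.

\paragraph{The Planar Part.}
For each vertex $v$ of $H$, create a variable $\theta_v$ of range $K_1$. Add the inequality
\begin{equation}
\label{eq:source}
\sum_v\theta_v\ge pK_1 .
\end{equation}
Starting from $\theta_v$, make a chain of successive copies, one for each $s$-clique containing $v$. Draw all chains along a vertical line, with~\eqref{eq:source} to their left.

On a second vertical line to the right, reserve $s$ consecutive \emph{terminal} positions for each $s$-clique, one for each of its vertices. Join each chain copy to its terminal position by a straight segment, choosing positions so that no three segments meet in a point. Turn each segment into a \emph{wire}: begin with one more copy operation, and apply a crossing operation wherever two segments meet.

The variables and inequalities so far form a planar graph. Each of these variables occurs in at most three inequalities, and this remains true after the last variable of each wire is copied once below.

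\paragraph{The Test Trees.}
For each $s$-clique $\{v_1,\dots,v_s\}$, take a tree whose root has depth $1$. Each node of depth $i\le h$ has $K_i$ ordered children, and the leaves have depth $h+1$. Each node $\nu$ of depth $i\le h$ has \emph{input} variables $x_{\nu,1},\dots,x_{\nu,s}$ of range $K_i$, obtained as follows.
\begin{itemize}
\item The $r$-th input of the root is a copy of the last variable on this clique's wire from $v_r$. The constraint agent of this copy is a \emph{terminal}, and is drawn at the terminal position.
\item If $i<h$, each input of $\nu$ is doubled repeatedly until its range is $K_{i+1}$. The inputs of the first child are copies of the results. The inputs of each later child are copies of the inputs of the preceding child.
\end{itemize}
Let $r(i)\in\{1,\dots,s\}$ be congruent to $i$ modulo $s$. Label the $K_i$ edges from $\nu$ to its children bijectively by the sets of the positive bundle of $x_{\nu,r(i)}$. Each leaf is a \emph{test agent} of capacity $s$, adjacent to the $h$ labels on its path from the root.

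\paragraph{Two Tiers of Caps.}
The variables of a node of depth $i$ are its inputs and the variables created by its doublings. They have \emph{level} $i$. The variables of the planar part have level $1$. Split the levels into $s$ \emph{blocks} of $s$ consecutive levels. For each block, add a \emph{global cap} on all variables with a level in that block. For each node $\nu$ of depth $i\le h$, add a \emph{local cap} on those variables of proper descendants of $\nu$ whose level is in the same block as $i$, if there are any.

\paragraph{Size.}
Let $K$ be the least power of two that is at least $N$, the number of $s$-cliques, the number of variables in the planar part, and a sufficiently large constant depending on $s$. A node has at most $s(1+2\cdot10^h\log_2K)$ variables. So the number of variables of level at most $i$ is at most
\begin{equation}
\label{eq:count}
K^3K_1\cdots K_{i-1}=K^{3+(10^i-10)/9}\le K_i^{0.3}=:P_i .
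\end{equation}
Since $s$ is fixed, the instance and all its capacities have size polynomial in $N$.

\subsection{Analysis}

\begin{lemma}
\label{lem:yes}
In the Yes case, some family of $k_0$ sets respects all capacities.
\end{lemma}

\begin{proof}
Let $I$ be an independent set of size $p$. Put $\theta_v=K_1$ for $v\in I$ and $\theta_v=0$ otherwise. Let every operation hold with equality, and encode the resulting values. This selects $k_0$ sets and satisfies all caps and constraint agents. A label leaving depth $i$ is selected only if $v_{r(i)}\in I$. A clique has at most one vertex in $I$, so a test agent has at most $h/s=s$ selected neighbors.
\end{proof}

\begin{lemma}
\label{lem:no}
In the No case, every family of at least $k_0$ sets exceeds some capacity by more than $c$.
\end{lemma}

\begin{proof}
Suppose that $|S|\ge k_0$ and that $S$ exceeds no capacity by more than $c$. For each variable $x$, define
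\[
y_x:=|S\cap B_x^+|,\qquad \delta_x:=U_x-|S\cap(B_x^+\cup B_x^-)| .
\]
The demand gives $\sum_x\delta_x\le0$. Each cap gives $\sum\delta_x\ge-c$, where the sum is over its variables. Each constraint agent gives
\begin{equation}
\label{eq:viol}
\sum_{x\in I}y_x-\sum_{x\in J}y_x\le b+c+\sum_{x\in J}\delta_x .
\end{equation}

\emph{Step 1: the numbers $\delta_x$ are small.} Fix $i\le h$. The variables of level greater than $i$ are partitioned by the local caps of the depth-$i$ nodes together with the global caps of the later blocks. These are at most $P_i+s$ caps. The variables of level at most $i$ have at most $P_i$ private caps. Hence every variable $x$ of level at most $i$ satisfies
\[
\delta_x\le-\sum_{x'\ne x}\delta_{x'}\le c(P_i+s)+cP_i\le3cP_i .
\]

\emph{Step 2: positive values propagate.} Call $y_x/U_x$ the \emph{fill} of $x$. Consider an operation that creates variables of level $i$. It only involves variables of level at most $i$, and each of its inequalities has $|J|\le2$. By~\eqref{eq:viol}, the vector $y$ violates each of them by at most $\Lambda:=7cP_i$. For copying, doubling and crossing, respectively, we get
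\[
y_{x'}\ge y_x-\Lambda,\qquad y_{x''}\ge2y_x-2\Lambda,\qquad y_{a'}\ge y_z-y_b-\Lambda\ge y_a-2\Lambda,
\]
and symmetrically $y_{b'}\ge y_b-2\Lambda$. All ranges at level $i$ are at least $K_i$. So the fill drops by at most $14cP_i/K_i$ from an input of the operation to the corresponding output. By~\eqref{eq:count} there are at most $P_i$ operations of level $i$. Therefore, at every non-leaf node $\nu$ of the tree of $\{v_1,\dots,v_s\}$, the fill of $x_{\nu,r}$ is below that of $\theta_{v_r}$ by at most
\begin{equation}
\label{eq:loss}
\sum_{i=1}^h\frac{14cP_i^2}{K_i}\le\frac{14ch}{K^4}<\frac1{2N}.
\end{equation}

\emph{Step 3: some test fails.} Apply~\eqref{eq:viol} to~\eqref{eq:source}. The fills of the variables $\theta_v$ sum to at least $p-4cNP_1/K_1\ge p-\frac14$. Every fill is at most $1$, and the fills below $1/(2N)$ contribute at most $\frac12$ in total. So at least $p$ vertices have fill at least $1/(2N)$, and they contain an $s$-clique.

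By~\eqref{eq:loss}, all inputs in the tree of this clique have positive fill. Hence every non-leaf node has a selected label on an edge to one of its children. Following such edges from the root, we reach a test agent with disagreement $h=s+c+1$. This is a contradiction.
\end{proof}

It remains to bound the complete minors. We use the case of one vortex in the plane from a theorem of Joret and Wood.

\begin{fact}[\cite{JW}]
\label{fact:vortex}
There is a constant $C_0$ with the following property. Take a plane graph with a face bounded by a cycle. Split the cycle into groups of at most $s$ consecutive vertices, and make each group a clique. Then every complete minor of the resulting graph has order at most $C_0s$.
\end{fact}

\begin{lemma}
\label{lem:minor}
There is an absolute integer constant $C_1\ge1$ such that every complete minor of the constructed graph, including the sets added by Lemma~\ref{lem:pad}, has order at most $s^2+C_1s$.
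\end{lemma}

\begin{proof}
The sets added by Lemma~\ref{lem:pad} have degree one and can be ignored. Delete the $s$ global caps.

\emph{The planar part.} Take the plane graph of its variables and constraint agents, including the terminals. Add a cycle through the terminals that bounds a face to their right. Every variable has degree at most three, so replacing it by a clique on its neighbors preserves planarity and this face. Now make the $s$ terminals of each test tree a clique, and call the result $\Gamma$. By Fact~\ref{fact:vortex}, its complete minors have order at most $C_0s$.

The private cap of a variable can be restored by gluing a complete graph of order at most $4$ to $\Gamma$. Each set of the variable can then be restored by gluing a complete graph of order at most $5$.

\emph{A test tree.} Group its variables into \emph{stages}. The $s$ inputs of a node form one stage, and so do the $2s$ variables of one round of doublings. Joining each stage to the stage from which it is computed gives a tree. For any node $\nu$ and any $g\ge0$, the stages of $\nu$ and of its descendants within $g$ generations form a subtree.

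The \emph{agents of a variable} are its private cap and the constraint agents of its inequalities. There are at most five of them. To a stage $\sigma$ of a node $\nu$, assign the bag that consists of
\begin{enumerate}
\item[(a)] the agents of the variables of $\sigma$;
\item[(b)] the agents of the inputs of $\nu$ and of the inputs of its parent;
\item[(c)] the local caps of $\nu$ and of its $s$ nearest ancestors;
\item[(d)] the labels on the path from the root to $\nu$.
\end{enumerate}
A bag has at most $10s+10s+(s+1)+(h-1)=h+21s$ vertices.

The bags containing a given vertex are connected. For (c) and (d), this is the subtree property above. An agent enters through (a) at one stage or at two adjacent stages. Through (b) it enters on subtrees that each contain one of those stages.

Consider the label of an edge from $\nu$ to a non-leaf child. The bag of the child's inputs contains this label and all its neighbors other than test agents. Each remaining label is on an edge to a leaf. Put it, together with that leaf, into a new pendant copy of the bag of the parent's inputs. This bag then contains all neighbors of the leaf. Finally, a set that is not a label has all its neighbors in the bag of its stage, so it can also be put into a pendant copy of that bag.

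We obtain a tree decomposition with bags of size at most $h+21s+2$, one of which contains the $s$ terminals. Make each bag a clique and glue the result to $\Gamma$ along the terminals.

After the global caps are restored, every complete minor has order at most $\max\{C_0s,\ s^2+21s+2\}+s$.
\end{proof}

\paragraph{Wrapping Up.} We now choose $s$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $s:=\lfloor\sqrt t\rfloor-C_1$. Then $s^2+C_1s<t$, so the instance is $K_t$-minor-free by Lemma~\ref{lem:minor}. By Lemmas~\ref{lem:pad}, \ref{lem:yes} and~\ref{lem:no}, we have $\opt\le T$ in the Yes case and $\opt>T+c$ in the No case. Since $c=s^2-s-1=t-O(\sqrt t)$, the theorem follows from Lemma~\ref{lem:source}.
\end{proof}

\section{Additive Approximation}
\label{sec:additive}

We round the basic relaxation from~\cite{LXZ}, whose value is at most $\opt$:
\begin{equation}
\label{eq:lp}
\min\Big\{T:\ \sum_{v\in N(u)}w_vx_v\le T\ \ \forall u\in L,\quad \sum_{v\in R}x_v\ge k,\quad x\in[0,1]^R\Big\}.
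\tag{LP}
\end{equation}

\begin{theorem}
\label{thm:additive}
Let $t\ge3$, let $G$ be $K_t$-minor-free, and let $x\in[0,1]^R$ be rational. In polynomial time one can find $S\subseteq R$ with $|S|\ge\sum_vx_v$ and
\[
\dis_u(S)\le\sum_{v\in N(u)}w_vx_v+\big(t+O(t^{2/3}\sqrt{\log t})\big)\wm\qquad\text{for all }u\in L.
\]
In particular, one can find a solution of value at most $\opt+(t+O(t^{2/3}\sqrt{\log t}))\,\wm$.
\end{theorem}

\begin{fact}[\cite{NP}]
\label{fact:np}
There is a constant $C_2$ such that, for $t\ge3$, every $K_t$-minor-free bipartite graph with sides of sizes $a$ and $b$ has at most $C_2t\sqrt{\log t}\sqrt{ab}+(t-2)(a+b)$ edges.
\end{fact}

\begin{fact}[{\cite[Theorem 1.1]{GFL}}]
\label{fact:komlos}
There is a constant $C_3$ and a deterministic polynomial-time algorithm that, given a matrix $M$ whose columns have Euclidean norm at most $1$, finds a vector $\sigma$ of signs with $\|M\sigma\|_\infty\le C_3$.
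\end{fact}

Fact~\ref{fact:komlos} is proved in~\cite{GFL} for unit-cost real arithmetic. Section~1.2 there reports subsequent work of Li giving polynomial bit complexity for rational matrices, which is the case we need. Only Theorem~\ref{thm:additive} uses this fact.

\paragraph{Algorithmic Intuition.}
As in~\cite{GJOSV}, we assign every edge to one of its ends. An agent pays in full for the edges assigned to it. The other edges form a matrix with sparse columns, which costs only the square root of the column sparsity. So we make the assignment very uneven.

\begin{lemma}
\label{lem:assign}
Let $\alpha:=t+\lceil t^{2/3}\rceil$ and $\beta:=t+\lceil C_2^2t^{4/3}\log t\rceil$. In polynomial time one can assign each edge of $G$ to one of its ends so that every agent receives at most $\alpha$ edges and every set receives at most $\beta$ edges.
\end{lemma}

\begin{proof}
The inequality of arithmetic and geometric means gives
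\[
C_2t\sqrt{\log t}\sqrt{ab}\le t^{2/3}a+C_2^2t^{4/3}(\log t)\,b .
\]
By Fact~\ref{fact:np}, any collection of edges touching $a$ agents and $b$ sets therefore has size at most $\alpha a+\beta b$. This is Hall's condition for the assignment, which a maximum flow finds.
\end{proof}

\paragraph{Wrapping Up.} We round one bit at a time, following Lov\'asz, Spencer and Vesztergombi~\cite{LSV}.

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Scale so that $\wm=1$. Let $M_{uv}:=w_v$ if the edge $uv$ is assigned to $v$, and $M_{uv}:=0$ otherwise. The columns of $M$ have norm at most $\lceil\sqrt\beta\rceil$.

Let $\ell:=\lceil\log_2m\rceil$, and round each $x_v$ up to a multiple of $2^{-\ell}$. This adds at most $1$ to each entry of $Mx$. Then do the following for $j=\ell,\dots,1$. Apply Fact~\ref{fact:komlos} to the columns whose coordinates are odd multiples of $2^{-j}$, after dividing them by $\lceil\sqrt\beta\rceil$. Negate the resulting signs $\sigma$ if their sum is negative, and add $2^{-j}\sigma$ to these coordinates.

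After step $j$, all coordinates are multiples of $2^{-j+1}$ in $[0,1]$, and their sum has not decreased. The final vector is thus the indicator of a family $S$ with $|S|\ge\sum_vx_v$. Each entry of $Mx$ has grown by at most $1+C_3\lceil\sqrt\beta\rceil$ in total. The edges assigned to an agent add at most $\alpha$ more. The sum of the two bounds is $t+O(t^{2/3}\sqrt{\log t})$. For the last claim, start from an optimal solution of~\eqref{eq:lp}.
\end{proof}

\section{Multiplicative Approximation}
\label{sec:ratio}

In this section $t$ is fixed, $G$ is $K_t$-minor-free, and the weights are integers bounded by a polynomial in the size of $G$.

\begin{theorem}
\label{thm:ratio}
For every fixed $t$ and $\epsilon\in(0,1]$, there is a deterministic polynomial-time algorithm for such instances that returns a solution of value at most
\[
\opt+\max\big\{\min\{\wm,\opt\},\ \epsilon\cdot\opt\big\}\le2\,\opt .
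\]
For unit weights, the value is at most $\opt+1$ whenever $\opt<2/\epsilon$.
\end{theorem}

\paragraph{Algorithmic Intuition.}
Let $S^*$ be optimal. We first find an $\opt$-bounded family $S$ that falls slightly short of $|S^*|$, and then add a second family that causes little disagreement. A shortfall that is small compared with $|S^*|$ is not good enough, because few useful sets may remain outside $S$. We need it to be small compared with $|S^*\setminus S|$. Local search analyses give bounds of this form~\cite{CH,MR}. To handle weights, each of our local moves reoptimizes a whole subgraph of bounded treewidth.

\subsection{Deleting Only Sets}

\begin{fact}[\cite{DeVos,DHK}]
\label{fact:partition}
For fixed $t$ and $q\ge2$, the vertices of a $K_t$-minor-free graph can be partitioned in polynomial time into $X_1,\dots,X_q$ so that deleting any one part leaves treewidth $O_t(q)$.
\end{fact}

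We can freeze the status of a set, but we cannot ignore an agent. The next lemma moves all deletions to $R$. Its use of an orientation and of representatives follows Dvo\v{r}\'ak and Lahiri~\cite{DL}.

\begin{lemma}
\label{lem:freeze}
There is $\lambda=\lambda(t)$ with the following property. For fixed $q\ge2$, one can compute $Z_1,\dots,Z_q\subseteq R$ in polynomial time so that each set lies in at most $\lambda$ of them and each $G-Z_j$ has treewidth $O_t(q)$.
\end{lemma}

\begin{proof}
Orient $G$ with outdegrees at most $d$, and write $N^+$ for out-neighborhoods. Let $\mathcal Q$ consist of the nonempty subsets of the out-neighborhoods of agents. For each $Q\in\mathcal Q$, fix an agent $\rho(Q)$ with $Q\subseteq N^+(\rho(Q))$. Apply Lemma~\ref{lem:traces} to the subgraph of edges leaving agents. It shows that any $R'\subseteq R$ contains at most $2^d\kappa|R'|$ members of $\mathcal Q$. By Hall's theorem, we can give each $Q$ an \emph{owner} in $Q$ so that each set owns at most $2^d\kappa$ members.

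Take the partition from Fact~\ref{fact:partition}. Put $v\in R$ into $Z_j$ if $X_j$ contains $v$, or an out-neighbor of $v$, or $\rho(Q)$ for some $Q$ owned by $v$. Each set lies in at most $\lambda:=1+d+2^d\kappa$ of the $Z_j$.

Take a tree decomposition of $G-X_j$, and remove $Z_j$ from its bags. To every bag containing an agent $u$, add $N^+(u)\setminus Z_j$. This is still a tree decomposition, and its bags have grown by a factor of at most $d+1$.

It remains to insert each agent $u\in X_j$. Its in-neighbors lie in $Z_j$, so $Q:=N(u)\setminus Z_j$ is contained in $N^+(u)$. If $Q$ is nonempty, then its owner is outside $Z_j$, and so $\rho(Q)\notin X_j$. Any bag containing $\rho(Q)$ then contains $Q$, and we attach the new bag $Q\cup\{u\}$ to it. If $Q$ is empty, we attach $\{u\}$ anywhere.
\end{proof}

\subsection{Local Search and Completion}

\begin{lemma}
\label{lem:local}
For fixed $\eta>0$ and a polynomially bounded integer $T\ge0$, one can compute in polynomial time a $T$-bounded family $S$ such that every $T$-bounded family $S^*$ satisfies
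\[
|S^*|-|S|\le\eta\,|S^*\setminus S| .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:freeze} with $q\ge\lambda(1+2\kappa)/\eta$. Start from $S=\emptyset$. As long as, for some $j$, a larger $T$-bounded family agrees with $S$ on $Z_j$, replace $S$ by that family. There are at most $m$ replacements.

The largest such family is found by dynamic programming over a tree decomposition of $G-Z_j$, after subtracting the weight of $S\cap Z_j$ at each agent. A state records which sets of a bag are selected, and the weight that each agent of the bag has received over the edges processed so far. There are $(T+2)^{O_t(q)}$ states per bag.

Let $S$ be the final family, and put $A:=S^*\setminus S$ and $B:=S\setminus S^*$. We may assume $|B|\le|A|$. For each nonempty trace on $A\cup B$, keep one agent with that trace that maximizes $\dis_u(S\cap S^*)$. A family between $S\cap S^*$ and $S\cup S^*$ is $T$-bounded as soon as it satisfies the bound at the kept agents.

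At a kept agent $u$, represent the sets of $N(u)\cap A$ by consecutive half-open intervals starting at $0$, with lengths equal to their weights. Do the same for $N(u)\cap B$, again starting at $0$. Say that $a\in A$ and $b\in B$ \emph{conflict} if their intervals overlap at some kept agent. Agent $u$ causes at most $|N(u)\cap(A\cup B)|$ conflicts, so Lemma~\ref{lem:traces} bounds the number of conflicts by $2\kappa|A|$.

Adding a conflict-free subset of $A\cup B$ to $S\cap S^*$ gives a $T$-bounded family. Indeed, its intervals at $u$ are disjoint, so their total length is at most $\max\{\dis_u(A),\dis_u(B)\}$.

Let $S_j$ consist of $S\cap S^*$, of $B\cap Z_j$, and of those sets in $A\setminus Z_j$ that conflict with no set in $B\cap Z_j$. This family is $T$-bounded and agrees with $S$ on $Z_j$, so $|S_j|\le|S|$. Hence
\[
|S^*|-|S|\le|A\cap Z_j|+\big|\{\text{conflicts }(a,b):b\in Z_j\}\big| .
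\]
Summing over $j$ gives $q(|S^*|-|S|)\le\lambda(1+2\kappa)|A|$.
\end{proof}

\begin{lemma}
\label{lem:thin}
Let $A$ be $T$-bounded, let $T'\ge\epsilon T$, and suppose that all weights in $A$ are at most $T'$. Then $A$ has a $T'$-bounded subfamily of size at least $\epsilon|A|/(10\kappa)$.
\end{lemma}

\begin{proof}
We may assume $T>0$. Keep one agent for each trace on $A$. By Lemma~\ref{lem:traces}, at least half of the sets in $A$ have at most $2\kappa$ kept neighbors. Scan these sets in nondecreasing order of weight, and accept a set if the accepted family stays $T'$-bounded. Let $X$ be the result, and put $j_u:=|N(u)\cap X|$.

Suppose that $v$ is rejected because of the kept agent $u$. Then $j_u\ge1$ and $(j_u+1)w_v>T'$, so $w_v>T'/(2j_u)$. Since $A$ is $T$-bounded, at most $2j_u/\epsilon$ sets are rejected because of $u$. Also $\sum_uj_u\le2\kappa|X|$, where the sum is over kept agents. Therefore $|A|/2\le(1+4\kappa/\epsilon)|X|\le5\kappa|X|/\epsilon$.
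\end{proof}

\paragraph{Wrapping Up.} The algorithm calls the local search twice.

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
For $T=0,1,2,\dots$, perform the following steps.
\begin{enumerate}
\item Ignore the sets heavier than $T$, and put $T':=\max\{\min\{\wm,T\},\epsilon T\}$.
\item Compute $S$ by Lemma~\ref{lem:local} with bound $T$ and $\eta=\epsilon/(20\kappa)$.
\item Among the sets outside $S$, compute $S'$ by Lemma~\ref{lem:local} with bound $\lfloor T'\rfloor$ and $\eta=1/2$.
\item If $|S\cup S'|\ge k$, return $S\cup S'$.
\end{enumerate}
The returned solution has value at most $T+T'$, which increases with $T$. So it suffices to show that the last step succeeds for $T=\opt$.

Let $S^*$ be optimal and $A:=S^*\setminus S$. Lemma~\ref{lem:thin} gives a $T'$-bounded family $X\subseteq A$. It is $\lfloor T'\rfloor$-bounded because the weights are integers. The guarantees of the two calls give
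\[
|S'|\ge\frac{|X|}{2}\ge\frac{\epsilon|A|}{20\kappa}\ge|S^*|-|S| .
\]
Hence $|S\cup S'|\ge k$. For unit weights and $\opt<2/\epsilon$, the value is an integer below $\opt+2$.
\end{proof}

\section{Extensions}
\label{sec:ext}

\subsection{Arbitrary Weights}

\begin{corollary}
\label{cor:weights}
For fixed $t$ and $\epsilon>0$, \FKSS{} with arbitrary nonnegative rational weights has a deterministic polynomial-time $(2+\epsilon)$-approximation on $K_t$-minor-free graphs.
\end{corollary}

\begin{proof}
If $k$ sets have weight $0$, return them. Otherwise try every candidate for the largest weight $W$ in an optimal solution, and keep the best result. For the correct candidate, $0<W\le\opt$. Discard the heavier sets, put $\mu:=\epsilon W/(2m)$, and replace each $w_v$ by $\lceil w_v/\mu\rceil$. The new weights are polynomially bounded, and $\mu$ times the new optimum is at most $\opt+m\mu\le(1+\epsilon/2)\opt$. Now apply Theorem~\ref{thm:ratio}.
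\end{proof}

\subsection{Planar Graphs}

On planar graphs, the method of Beck and Fiala~\cite{BF} gives a small explicit error.

\begin{theorem}
\label{thm:planar}
On unit-weight planar instances, a solution of value at most $\opt+2$ can be found in deterministic polynomial time.
\end{theorem}

\begin{proof}
Start from an optimal solution $x$ of~\eqref{eq:lp}, and let $F$ be its fractional coordinates. Suppose that $F\ne\emptyset$, and let $a$ be the number of agents with at least four neighbors in $F$. If $a\ge1$, then Euler's formula gives $4a\le2(a+|F|)-4$. So $a<|F|$ in every case.

Hence some nonzero direction supported on $F$ preserves the fractional disagreement of these $a$ agents. Choose its sign so that $\sum_vx_v$ does not decrease, and move until another coordinate becomes integral. Repeat until $F=\emptyset$.

When an agent first has at most three fractional neighbors, its fractional disagreement is still at most $\opt$. Afterwards it grows by less than $3$. The final value is an integer, so it is at most $\opt+2$.
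\end{proof}

\section{Conclusion}

Unless $\mathsf{P}=\mathsf{NP}$, unit-weight fair $k$-set selection on $K_t$-minor-free graphs has best ratio exactly $2$ for every fixed $t\ge5$, and best additive error $(1\pm o(1))\,t$ as $t$ grows.

Three questions remain. First, the best additive error on unit-weight planar graphs is $1$ or $2$ under the same assumption, and we achieve $1$ only for bounded optimum. Second, the lower-order term of the additive threshold lies between $-O(\sqrt t)$ and $O(t^{2/3}\sqrt{\log t})$. Third, we do not know whether the $\epsilon$ in Corollary~\ref{cor:weights} can be removed.

\end{document}
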